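# ON POSTERIOR CONSISTENCY OF SURVIVAL MODELS WITH AN UNKNOWN PRIOR MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Lee showed that an extended beta process prior with parameters $(A_0,\alpha,\beta)$ is consistent only when $\alpha\equiv1$, the beta process. The other members fail even if the prior mean $A_0$ is the true cumulative hazard function. We ask what happens when $A_0$ is given a prior of its own. We consider right censored data on a bounded interval, a continuous true cumulative hazard, and a class of nonparametric hyperpriors that includes series with Laplace coefficients. The posterior is then consistent whenever $\alpha\le1$. For constant $\alpha,\beta$ and a truth satisfying a Hölder condition, the Bernstein–von Mises theorem holds if and only if $\alpha<1/2$ or $\alpha+\beta=1$, whereas the beta process converges only at the rate $1/\log n$. For an arbitrary jump density that does not depend on time, we give a necessary and sufficient condition for consistency. Under the Hölder condition we also show that the reversal is general for such densities: if the mixture attains any polynomial rate, then every one of the priors being mixed is inconsistent.

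*Key words and phrases.* Survival model, posterior consistency, Bernstein–von Mises theorem, neutral to the right process, hierarchical prior.

## 1. Introduction

Suppose that survival times with cumulative hazard function (chf) $A^*$ are observed subject to right censoring. The classical priors for this problem are the neutral to the right processes of Doksum (1974), under which the chf $A$ has independent increments [Hjort (1990), Kim (1999)]. Such a prior is specified by its mean $A_0$ and by a density $g$ that governs the sizes of its jumps.

Kim and Lee (2001) discovered that consistency depends on the behavior of $g$ near zero. When $g$ is the beta density with parameters $\alpha$ and $\beta$, the posterior converges to $\int\alpha\,dA^*$, whatever $A_0$ may be. Thus only $\alpha\equiv1$ is consistent, and choosing $A_0=A^*$ does not help. Dey, Erickson and Ramamoorthi (2003) related consistency of these priors to that of the Bayes estimator. Kim and Lee (2004) proved the Bernstein–von Mises theorem when $g$ approaches a finite positive limit at zero fast enough. Bladt and González Cázares (2025) extended that theorem to random hyperparameters depending on the sample size, under a condition of the same type and bounds on their growth.

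In this paper we ask whether the classification survives when $A_0$ is unknown and receives a nonparametric prior. One would expect so, since the limit $\int\alpha\,dA^*$ does not involve $A_0$. In fact it is reversed. Our hyperpriors are those satisfying conditions (P1) and (P2) of Section 2, and they can be obtained by an arbitrarily small random perturbation of any fixed Lipschitz choice of $\log A_0'$. For a continuous $A^*$ on a bounded interval, the posterior converges to

$$\int\max(1,\alpha)\,dA^* .$$

For constant $\alpha,\beta$ and under a Hölder condition on $A^*$, the formerly inconsistent priors with $\alpha<1/2$ become asymptotically efficient. The beta process acquires a bias of order $1/\log n$, so that its credible intervals have limiting coverage zero.

The beta form of $g$ is not responsible for this. For every $g$ that does not depend on time, we characterize consistency of the mixture and, under the Hölder condition, determine its limiting posterior distribution. It follows that, in this setting, *a mixture can be efficient only if all of its components are inconsistent*.

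Mixing over the prior mean goes back to Antoniak (1974), and mixtures of beta processes were introduced by Kim (2001). It is known that mixing can harm a consistent Dirichlet prior [Freedman and Diaconis (1983); see also Kim (2003) for censored data and Linero (2026)]. For the Pitman–Yor process at a continuous truth, the posterior limit is a convex combination of the truth and the prior mean, so a correct prior mean removes the inconsistency [James (2008), Franssen and van der Vaart (2021)]. The mechanism here is different. The posterior of $A_0$ escapes to infinity. The part of the posterior of $A$ that lies between the observed deaths, which vanishes for a fixed $A_0$, then supplies exactly the hazard that the jumps at the deaths fail to supply.

To control the posterior of $A_0$ we translate the hyperprior and compute Laplace transforms. This technique, and the use of series priors with log-Lipschitz coefficient densities, are taken from Castillo and Nickl (2014) and Castillo and van der Pas (2021). Their priors are placed directly on a density or a hazard rate.

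Section 2 describes the prior and the posterior. Section 3 treats extended beta processes. The general theorems are stated in Section 4 and proved in Section 5.

## 2. Mixtures of neutral to the right processes

Let $X_i$ be iid survival times with chf $A^*$, and let $C_i$ be iid censoring times with distribution $G$, independent of the $X_i$. The data $D_n$ consist of $T_i=\min(X_i,C_i)$ and $\delta_i=I(X_i\le C_i)$ for $i\le n$. Suppressing the index $n$, put

$$N(t)=\sum_{i}I(T_i\le t,\ \delta_i=1),\qquad Y(t)=\sum_i I(T_i\ge t).$$

The Nelson–Aalen estimator is $\hat A_n(t)=\int_0^t dN/Y$. Let

$$H(t)=\Pr(T_1\ge t),\qquad Q(t)=\int_0^tH\,dA^*,\qquad U(t)=\int_0^t\frac{dA^*}{H}.$$

We scale time so that the study ends at 1, and assume throughout:

**(A1)** $C_i\le1$ and $H(1)>0$.

**(A2)** $A^*$ is continuous on $[0,1]$ and $0=A^*(0)<A^*(1)$.

With probability 1, no two deaths are tied, and $N/n\to Q$ and $Y/n\to H$ uniformly. We take $n$ so large that $Y(1)\ge4$. We also use the standard facts that $\sup|Y/n-H|=O_P(n^{-1/2})$ and that $\sqrt n(\hat A_n-A^*)$ converges weakly to $\mathbb B\circ U$, where $\mathbb B$ is a standard Brownian motion [Gill and Johansen (1990)].

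For $W\in C[0,1]$, let $P_W$ be the prior under which $A$ is a pure jump process with independent increments and Lévy measure

$$\nu_W(ds,dx)=\frac{g_s(x)}{x}\,dx\;e^{W(s)}\,ds,\qquad 0<x<1. \tag{2.1}$$

Here each $g_s$ is a probability density, so the mean of $P_W$ is $A_0(t)=\int_0^te^{W}ds$. We study the *mixture* $\int P_W\,\Pi(dW)$, whose *components* are the $P_W$. The hyperprior $\Pi$ does not depend on $n$.

Define, with the dependence on $s$ suppressed,

$$k_m=\int_0^1(1-x)^mg_s(x)\,dx,\qquad \phi_m=\sum_{j=0}^{m-1}k_j=\int_0^1\{1-(1-x)^m\}\frac{g_s(x)}x\,dx,$$

and introduce the random measure

$$\Lambda(ds)=\phi_{Y(s)}\,e^{W(s)}\,ds,\qquad \Lambda(t)=\Lambda([0,t]).$$

Given $W$ and $D_n$, the process $A$ is the sum of two independent parts [Hjort (1990); Kim and Lee (2001), (2.10)]. One has Lévy measure $(1-x)^{Y(s)}\nu_W(ds,dx)$. The other consists of independent jumps at the death times $s$, with densities $\pi_{Y(s)}$, where $\pi_m(x)=(1-x)^{m-1}g_s(x)/k_{m-1}$. Hence

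$$\mathrm E(A(t)\mid W,D_n)=\int_0^ta_Y\,dN+\int_0^tr_Y\,d\Lambda, \tag{2.2}$$

$$\operatorname{Var}(A(t)\mid W,D_n)=\int_0^tv_Y\,dN+\int_0^tw_Y\,d\Lambda, \tag{2.3}$$

where

$$a_m=1-\frac{k_m}{k_{m-1}},\qquad v_m=(1-a_m)(a_m-a_{m+1}),\qquad r_m=\frac{k_m}{\phi_m},\qquad w_m=r_ma_{m+1}. \tag{2.4}$$

The numbers $a_m$ and $v_m$ are the mean and variance of $\pi_m$. Since $v_m\ge0$, the sequence $a_m$ is nonincreasing, and clearly so is $r_m$. The inequality $1-(1-x)^m\ge\binom mp x^p(1-x)^m$ gives

$$\frac1{\phi_m}\int_0^1x^{p-1}(1-x)^mg_s(x)\,dx\le\binom mp^{-1},\qquad 1\le p\le m. \tag{2.5}$$

In particular, $r_m\le1/m$ and $w_m\le\binom m2^{-1}$.

Given $A$, the data contribute the factor $\prod_{\delta_i=1}A(dT_i)\prod_s(1-\Delta A(s))^{Y(s)-\Delta N(s)}$. For untied deaths, the Mecke formula and the exponential formula for Poisson processes show that its expectation under $P_W$ has density

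$$e^{-\Lambda(1)}\prod_{\delta_i=1}k_{Y(T_i)-1}\,e^{W(T_i)}.$$

This marginal law is known; see Dempsey and McCullagh (2014), (2.10). The posterior of $W$ is therefore

$$\Pi_n(dW)\propto\mathcal L(W)\,\Pi(dW),\qquad \mathcal L(W)=\exp\Big\{\int W\,dN-\Lambda(1)\Big\}. \tag{2.6}$$

We always use this version of the posterior, and write $\mathrm E_n$ for expectation under $\Pi_n$.

Let $\mathcal P_L$ be the space of continuous functions on $[0,1]$ that are linear on each dyadic interval of length $2^{-L}$. Let $\|u\|_v$ be the sum of the supremum norm and the total variation of $u$. We assume throughout that $\Pi$ satisfies two conditions.

**(P1)** For some $\theta\in(0,1]$, the $\theta$-Hölder seminorm of $W$ has finite moments of all orders.

**(P2)** There are $\kappa\in(0,1)$ and $K<\infty$ such that, for all $L\ge0$, $u\in\mathcal P_L$ and Borel sets $B\subset C[0,1]$,

$$\Pi(B+u)\le\exp\{K2^{\kappa L}\|u\|_v\}\,\Pi(B).$$

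Condition (P1) is used only to make (2.6) proper. The main example is

$$W(t)=W_0(t)+\varepsilon\Big\{\xi_0+\xi_1t+\sum_{l\ge0}\sum_{j=0}^{2^l-1}2^{-\kappa l}\xi_{lj}\,\chi(2^lt-j)\Big\}. \tag{2.7}$$

Here $\chi$ is the tent function of height 1 on $[0,1]$, the $\xi$'s are iid standard Laplace variables, and $\varepsilon>0$ is arbitrary. The term $W_0$ is any independent process satisfying (P1), such as a fixed Lipschitz function or a Brownian motion. These claims are verified in the Appendix. Condition (P2) excludes purely Gaussian and finite-dimensional hyperpriors.

For results on rates, we add:

**(A3)** $A^*$ is Hölder continuous of some order $\gamma\in(\kappa,1]$.

Any bounded hazard rate satisfies (A3).

We say that the posterior *concentrates at* $\bar A$ if, with probability 1, $\Pr\{\sup_t|A(t)-\bar A(t)|>\epsilon\mid D_n\}\to0$ for every $\epsilon>0$. It is *consistent* if it concentrates at $A^*$. Since $A$ is nondecreasing, for continuous $\bar A$ it suffices to check convergence at each $t$. We say that the *Bernstein–von Mises theorem holds* if the posterior law of $\sqrt n(A-\hat A_n)$ converges weakly in $D[0,1]$, in probability, to the law of $\mathbb B\circ U$.

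## 3. Posterior consistency of mixtures of extended beta processes

In this section $g_s$ is the beta density with parameters $\alpha(s)$ and $\beta(s)$, where $\alpha$ and $\beta$ are positive continuous functions on $[0,1]$. The components are then the extended beta processes of Kim and Lee (2001), and each has a posterior that concentrates at $\int\alpha\,dA^*$.

**Theorem 3.1.** *Under (A1), (A2), (P1) and (P2), the posterior of the mixture concentrates at*

$$t\mapsto\int_0^t\max\{1,\alpha(s)\}\,dA^*(s).$$

*In particular, it is consistent if $\alpha\le1$ on $[0,1]$. When $A^*$ is strictly increasing, this condition is also necessary.*

**Proof.** Put $c=\alpha+\beta-1$. We have

$$k_m=\frac{\Gamma(\alpha+\beta)\,\Gamma(\beta+m)}{\Gamma(\beta)\,\Gamma(\alpha+\beta+m)},$$

so that $(m+1+c)k_{m+1}=(m+\beta)k_m$. Induction on $m$ gives $(1-\alpha)\phi_m=(m+c)k_m-c$. Therefore

$$a_m=\frac{\alpha}{m+c},\qquad r_m=\frac{1-\alpha+c/\phi_m}{m+c}. \tag{3.1}$$

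Since $k_m$ is of order $m^{-\alpha}$, the sequence $\phi_m$ tends to infinity if $\alpha\le1$ and to $c/(\alpha-1)$ if $\alpha>1$. Thus $1/\phi_m$ decreases to $(\alpha-1)^+/\{(\alpha-1)^++\beta\}$. This limit is continuous in $s$, so the convergence is uniform by Dini's theorem. It follows that, with probability 1,

$$na_Y\to\frac\alpha H,\qquad nr_Y\to\frac{(1-\alpha)^+}{H}$$

uniformly on $[0,1]$.

By Lemma 1 in Section 5, $\Lambda/n$ and $N/n$ have the same limit $Q$, and the conditional mean (2.2) converges in $\Pi_n$-probability to

$$\int_0^t\{\alpha+(1-\alpha)^+\}\frac{dQ}H=\int_0^t\max(1,\alpha)\,dA^* .$$

Both $v_m$ and $w_m$ are $O(m^{-2})$ uniformly in $s$, so the conditional variance (2.3) tends to 0 in $\Pi_n$-probability. Chebyshev's inequality completes the proof. □

The consistent mixtures differ greatly in their rates. For constant $\alpha<1$ and $\beta$, let

$$d=\frac{(1-\alpha)(\alpha+\beta-1)\,\Gamma(\beta)}{\Gamma(\alpha+\beta)},\qquad J(t)=d\int_0^tH^{\alpha-1}\,dA^* .$$

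**Theorem 3.2.** *Assume in addition that (A3) holds and that $\alpha,\beta$ are constant. The following limits of posterior laws hold weakly, in probability.*

1. *If $\alpha<1/2$ or $\alpha+\beta=1$, then $\sqrt n(A-\hat A_n)\Rightarrow\mathbb B\circ U$.*
2. *If $\alpha=1/2$, then $\sqrt n(A-\hat A_n)\Rightarrow\mathbb B\circ U+J$.*
3. *If $1/2<\alpha<1$, then $n^{1-\alpha}(A-A^*)\Rightarrow J$.*
4. *If $\alpha=1$, then $(\log n)(A-A^*)\Rightarrow A^*$.*

*The Bernstein–von Mises theorem holds if and only if $\alpha<1/2$ or $\alpha+\beta=1$.*

**Proof.** We apply Theorem 4.2 below. By (3.1),

$$f_m:=m(a_m+r_m)-1=\frac{c\,(m/\phi_m-1)}{m+c}.$$

This vanishes identically when $\alpha+\beta=1$. Otherwise, for $\alpha<1$,

$$\phi_m\sim\frac{\Gamma(\alpha+\beta)}{(1-\alpha)\Gamma(\beta)}\,m^{1-\alpha},\qquad f_m\sim d\,m^{\alpha-1}.$$

For $\alpha=1$ we have $c=\beta$ and $\phi_m\sim\beta\log m$, so $f_m\sim1/\log m$.

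In all these cases $f_m\to0$, and Lemma 3 shows that Theorem 4.2 applies. Its bias function $b_n$ satisfies $n^{1-\alpha}b_n\to J$ uniformly for $\alpha<1$, and $(\log n)b_n\to A^*$ uniformly for $\alpha=1$. This gives the four limits. The last assertion follows from them and, for $\alpha>1$, from Theorem 3.1. □

Kim and Lee (2001) contrasted two priors with $\beta=1$: the inconsistent one with $\alpha=1/2$ and the consistent one with $\alpha=1$. After mixing, the first converges at the rate $n^{-1/2}$ and the second at the rate $1/\log n$. For the second, the posterior spread is still of order $n^{-1/2}$ by Theorem 4.2. Equal-tailed credible intervals for $A(1)$ therefore miss $A^*(1)$ with probability tending to 1.

The repair for constant $\alpha<1$ does not come from learning that $A_0=A^*$. Since $dA_0=d\Lambda/\phi_Y$, Lemma 1 shows that, a posteriori,

$$n^{-\alpha}A_0(t)\to\frac{(1-\alpha)\Gamma(\beta)}{\Gamma(\alpha+\beta)}\int_0^tH^\alpha\,dA^* .$$

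So $A_0$ diverges, and it does not even have the shape of $A^*$. The jumps at the deaths supply the fraction $\alpha$ of the true hazard, and the jumps elsewhere supply the fraction $1-\alpha$. The posterior variance has three sources: the jumps at the deaths, the other jumps, and the uncertainty about $A_0$. The proof of Theorem 4.2 shows that their shares of the efficient variance are

$$\alpha+\alpha(1-\alpha)+(1-\alpha)^2=1 .$$

## 4. Main results

From now on $g_s=g$ is an arbitrary probability density on $(0,1)$ that does not depend on $s$. No regularity is assumed. Define

$$q_m=\frac{mk_{m-1}}{\phi_m}\in(0,1].$$

Under the prior, the first death among $m$ subjects occurs at rate $\phi_me^W$, and an untied death occurs at rate $mk_{m-1}e^W$. Thus $q_m$ is the prior probability that the first death among $m$ subjects is untied, given that it occurs. It does not depend on $W$. These probabilities appear in the decrement matrices of Gnedin and Pitman (2005) and the splitting rules of Dempsey and McCullagh (2014).

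The sequence $q$ is *slowly varying* if $q_{\lfloor\lambda m\rfloor}/q_m\to1$ for every $\lambda>0$.

**Theorem 4.1.** *Under (P1) and (P2), the following are equivalent for the mixture.*

1. *The sequence $q$ is slowly varying.*
2. *The posterior is consistent at every $(A^*,G)$ satisfying (A1) and (A2).*
3. *The posterior is consistent in probability at one such $(A^*,G)$.*

The next theorem shows that a consistent mixture always has the correct posterior spread, so that only its location can be wrong. Put

$$e_m=a_m+r_m,\qquad f_m=me_m-1 .$$

Extend $f$ to $[1,\infty)$ by linear interpolation and to $(0,1)$ as a constant. Define the nonrandom function

$$b_n(t)=\int_0^tf(nH(s))\,dA^*(s).$$

**Theorem 4.2.** *Assume (A1)–(A3), (P1) and (P2), and let $q$ be slowly varying. Then the posterior law of $\sqrt n(A-\hat A_n-b_n)$ converges weakly, in probability, to the law of $\mathbb B\circ U$.*

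**Corollary 1.** *Assume (A1)–(A3), (P1) and (P2). The Bernstein–von Mises theorem holds if and only if $q$ is slowly varying and $\sqrt n\sup_t|b_n(t)|\to0$. In particular:*

1. *It holds if $q_{m+1}/q_m=1+o(m^{-3/2})$.*
2. *When $C_i\equiv1$, it holds if and only if $q_m=\sigma+o(m^{-1/2})$ for some $\sigma>0$.*

Our last theorem shows that the reversal of Section 3 cannot be avoided by another choice of $g$.

**Theorem 4.3.** *Assume (P1) and (P2). Suppose that, at one $(A^*,G)$ satisfying (A1)–(A3), the mixture satisfies*

$$\Pr\Big\{\sup_t|A(t)-A^*(t)|>\epsilon_n\ \Big|\ D_n\Big\}\to0\quad\text{in probability},$$

*where $\epsilon_n\to0$ and $\sum_n\epsilon_n/n<\infty$. Then $q_m$ converges to some $\sigma\in(0,1]$. Moreover, for every $W\in C[0,1]$ and every $(A^*,G)$ satisfying (A1) and (A2), the posterior of the component $P_W$ concentrates at $(1-\sigma)A^*$ and is therefore inconsistent.*

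**Remark.** Consider any $g$ covered by the consistency theorem of Kim and Lee (2001) or by the Bernstein–von Mises theorem of Kim and Lee (2004). By Theorem 4.3, its mixture cannot attain the rate $(\log n)^{-1-\delta}$ for any $\delta>0$, at any truth satisfying (A1)–(A3). The beta process shows that the exponent $-1$ can be reached.

**Example** (Gamma and generalized gamma processes). Up to the time change $A_0$, the number $\phi_m$ is the Laplace exponent at $m$ of the negative logarithm of the survival function. For the gamma process, $\phi_m\propto\log(1+m/\eta)$ with $\eta>0$. Taking differences gives $ma_m=1+O(1/m)$ and $mr_m\sim1/\log m$. The mixture is consistent, with bias $b_n\sim A^*/\log n$.

For the generalized gamma process, $\phi_m\propto(m+\eta)^\sigma-\eta^\sigma$ with $0<\sigma<1$ and $\eta\ge0$. Now

$$ma_m=1-\sigma+O(1/m),\qquad f_m=\sigma\eta^\sigma m^{-\sigma}(1+o(1))+O(1/m).$$

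Every component is inconsistent, while every mixture is consistent. Under (A3), the Bernstein–von Mises theorem holds if and only if $\sigma>1/2$ or $\eta=0$. In particular, it holds for every stable process.

## 5. Proofs of the main results

Lemmas 1 and 2 concern only the posterior (2.6) and allow $g_s$ to depend on $s$. The letter $C$ denotes constants that may change from line to line. For a bounded measurable function $u$, put

$$\ell(u)=\int u\,dN-\int(e^u-1)\,d\Lambda,$$

so that $\mathcal L(W+u)=\mathcal L(W)e^{\ell(u)}$ for continuous $u$.

Let $u\in\mathcal P_L$. By (P2), applied to $u$ and $-u$, the law of $W+u$ has a density with respect to $\Pi$ whose logarithm is bounded in absolute value by $K2^{\kappa L}\|u\|_v$. Changing variables in (2.6), we obtain for every Borel set $B$

$$\mathrm E_n\big[I_B\,e^{\ell(u)}\big]=e^{\vartheta}\,\Pi_n(B+u)\quad\text{for some }|\vartheta|\le K2^{\kappa L}\|u\|_v. \tag{5.1}$$

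**Lemma 1.** *With probability 1, $\sup_t|\Lambda(t)/n-Q(t)|\to0$ in $\Pi_n$-probability. Consequently, suppose that $\psi_n\to\psi$ uniformly, where $\psi$ has finite one-sided limits everywhere. Then $n^{-1}\int_0^t\psi_n\,dN$ and $n^{-1}\int_0^t\psi_n\,d\Lambda$ both converge to $\int_0^t\psi\,dQ$ uniformly in $t$, the latter in $\Pi_n$-probability.*

**Proof.** Taking $u\equiv-1$ in (5.1) gives $\mathrm E_n\exp\{(1-e^{-1})\Lambda(1)\}\le e^{K+n}$. Hence

$$\Pi_n\{\Lambda(1)>2n\}\le\exp\{K-(1-2/e)n\}\to0 .$$

Fix $L$ and $u\in\mathcal P_L$. By (5.1), $\mathrm E_n\exp\ell(\pm u/\sqrt n)$ is bounded in $n$. On $\{\Lambda(1)\le2n\}$,

$$\ell(\pm u/\sqrt n)=\pm n^{-1/2}\int u\,d(N-\Lambda)+O(1).$$

Markov's inequality shows that $n^{-1}\int u\,d(N-\Lambda)\to0$, so $n^{-1}\int u\,d\Lambda\to\int u\,dQ$, in $\Pi_n$-probability.

Bracket $I_{[0,t]}$ between elements of $\bigcup_L\mathcal P_L$. As $Q$ is continuous, this gives $\Lambda(t)/n\to Q(t)$, and monotonicity makes the convergence uniform. For the second assertion, approximate $\psi$ uniformly by step functions. □

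**Lemma 2.** *Assume (A3). With probability 1, the following holds. If $\sup_n\|\psi_n\|_v<\infty$ and $\psi_n\to\psi$ uniformly, then under $\Pi_n$*

$$n^{-1/2}\int_0^{\cdot}\psi_n\,d(\Lambda-N)\Rightarrow\mathbb B\Big(\int_0^\cdot\psi^2\,dQ\Big).$$

**Proof.** Choose $L$ with $2^L\le n^{1/(\gamma+\kappa)}<2^{L+1}$, and put $\rho_n=n^{\kappa/(\gamma+\kappa)}$. Since $\gamma>\kappa$,

$$2^{\kappa L}\le\rho_n,\qquad \rho_n\le n2^{-\gamma L}\le2\rho_n,\qquad L\rho_n/\sqrt n\to0 .$$

The function $Q$ is $\gamma$-Hölder. By Bernstein's inequality and the Borel–Cantelli lemma, with probability 1 and for all large $n$,

$$N(I)\le Cn2^{-\gamma l}\quad\text{for every dyadic interval $I$ of length $2^{-l}$, } l\le L. \tag{5.2}$$

Call the dyadic intervals of length $2^{-L}$ *cells*.

*Step 1: the mass of the cells.* For a cell $I$, let $u_I\in\mathcal P_L$ equal 1 at the endpoints of $I$ and 0 at all other grid points. Then $\|u_I\|_v\le3$, and by (5.2),

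$$\ell(-u_I)\ge(1-e^{-1})\Lambda(I)-C\rho_n .$$

By (5.1) and Markov's inequality, there is a constant $C_1$ such that $\Pi_n\{\Lambda(I)>C_1\rho_n\}\le e^{-\rho_n}$ for every cell. For $j=1,2$, let $\Omega_j$ be the set of $W$ for which $\Lambda(I)\le jC_1\rho_n$ for all cells $I$. The number of cells is polynomial in $n$, so $\Pi_n(\Omega_1)\to1$.

*Step 2: the Laplace transform.* Let $z$ be a function of bounded variation with $|z|\le1/2$, and put $u=\log(1-z)$. Then $|u|\le\log2$, $\|u\|_v\le2\|z\|_v$, and

$$\ell(u)=\int\log(1-z)\,dN+\int z\,d\Lambda .$$

Let $\bar u\in\mathcal P_L$ interpolate $u$ at the grid points, so that $\|\bar u\|_v\le\|u\|_v$. On each cell, $|u-\bar u|$ is at most the oscillation of $u$ there, and these oscillations sum to at most $\|u\|_v$. Hence

$$|\ell(u)-\ell(\bar u)|\le C\rho_n\|z\|_v\quad\text{on }\Omega_2 .$$

Also $\Omega_2+\bar u\supset\Omega_1$, because $|\bar u|\le\log2$. Applying (5.1) to $\bar u$ and $B=\Omega_2$ yields

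$$\log\mathrm E_n\Big[I_{\Omega_2}\exp\int z\,d(\Lambda-N)\Big]=\int\{-\log(1-z)-z\}\,dN+O(\rho_n\|z\|_v)+\zeta_n, \tag{5.3}$$

where $\log\Pi_n(\Omega_1)\le\zeta_n\le0$ and the $O$ term is uniform in $z$.

*Step 3: finite-dimensional distributions.* Let $h$ be a finite linear combination of indicators $I_{[0,t]}$, and take $z=n^{-1/2}\psi_nh$. The right side of (5.3) converges to $\frac12\int\psi^2h^2\,dQ$. Since $\Pi_n(\Omega_2)\to1$, the continuity theorem for moment generating functions gives convergence of the finite-dimensional distributions.

*Step 4: tightness.* Put $Z=(\Lambda-N)/\sqrt n$. For a half-open dyadic interval $I$ of length $2^{-l}$, $l\le L$, take $z=\pm2^{\gamma l/2}n^{-1/2}I_I$. Then $|z|\le\rho_n^{-1/2}\le1/2$ for large $n$. Using $-\log(1-z)-z\le z^2$, (5.2) and (5.3), we find

$$\Pi_n\Big(\Omega_2\cap\big\{|Z(I)|>2^{-\gamma l/4}+C\rho_n/\sqrt n\big\}\Big)\le C\exp(-2^{\gamma l/4}).$$

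Fix $l_0$. An initial segment of a dyadic interval of length $2^{-l_0}$ is the union of at most one dyadic interval of each length $2^{-l}$, $l_0<l\le L$, and a part of one cell. On $\Omega_2$, the last piece contributes at most $C\rho_n/\sqrt n$ to $Z$. Therefore, outside a set of $\Pi_n$-probability at most

$$\Pi_n(\Omega_2^c)+C\sum_{l>l_0}2^l\exp(-2^{\gamma l/4}),$$

the oscillation of $Z$ on every dyadic interval of length $2^{-l_0}$ is at most $C2^{-\gamma l_0/4}+CL\rho_n/\sqrt n$. Letting $n\to\infty$ and then $l_0\to\infty$ proves that $Z$ is asymptotically equicontinuous. Integration by parts gives

$$\Big|\int_s^t\psi_n\,dZ\Big|\le C\|\psi_n\|_v\sup_{s\le y\le t}|Z(y)-Z(s)|,$$

so the same is true of $\int_0^\cdot\psi_n\,dZ$. □

In the rest of this section $g$ does not depend on $s$.

**Lemma 3.** *The sequence $q$ is slowly varying if and only if $f_m\to0$. In that case:*

(a) *The $p$th moment $\mu_{p,m}$ of $\pi_m$ is $O(m^{-p})$ for every $p\ge1$.*

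(b) *Up to $o(1)$ terms, $mr_m=q_m$, $\ ma_m=m^2v_m=1-q_m$ and $m^2w_m=q_m(1-q_m)$.*

(c) *We have $f_{m+1}-f_m=o(1/m)$ and $\log(q_{m+1}/q_m)=-f_m/m+O(m^{-2})$. Uniformly in $1\le x\le y$,*

$$\int_x^yf(u)\,\frac{du}u=\log q_{\lceil x\rceil}-\log q_{\lceil y\rceil}+O(1/x). \tag{5.4}$$

**Proof.** Since $\phi_{m+1}=\phi_m(1+r_m)$,

$$\log\frac{q_{m+1}}{q_m}=\log\frac{m+1}m-\tilde e_m,\qquad \tilde e_m=-\log(1-a_m)+\log(1+r_m). \tag{5.5}$$

The sequence $\tilde e_m$ is nonincreasing. If $q$ is slowly varying, then $\sum_{j=m}^{\lfloor\lambda m\rfloor-1}\tilde e_j\to\log\lambda$ for every $\lambda>1$. By monotonicity,

$$\frac{\log\lambda}{\lambda-1}\le\liminf m\tilde e_m\le\limsup m\tilde e_m\le\frac{\lambda\log\lambda}{\lambda-1}.$$

Letting $\lambda\downarrow1$ gives $m\tilde e_m\to1$. Conversely, $m\tilde e_m\to1$ implies slow variation by (5.5). Each of the relations $m\tilde e_m\to1$ and $me_m\to1$ forces $a_m=O(1/m)$, and hence $\tilde e_m=e_m+O(m^{-2})$. So these relations are equivalent. This proves the first assertion and the formula for $\log(q_{m+1}/q_m)$ in (c).

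For (a), let $j=\lfloor m/2\rfloor$. Since $x^p(1-x)^j\le(p/j)^p$,

$$\mu_{p,m}\le\Big(\frac pj\Big)^p\frac{k_{m-1-j}}{k_{m-1}}=\Big(\frac pj\Big)^p\prod_{i=m-j}^{m-1}(1-a_i)^{-1}=O(m^{-p}).$$

For (b), we have $mr_m=q_m(1-a_m)$. Together with $me_m\to1$ and (2.4), this gives the claims for $r_m$, $a_m$ and $w_m$.

To treat $v_m$, note that $\pi_{m+1}=(1-x)\pi_m/(1-a_m)$. By (a), $\mu_{p,m+1}=\mu_{p,m}+O(m^{-p-1})$, so $v_{m+1}-v_m=O(m^{-3})$. For $0<\epsilon<1$ and $M=\lfloor(1+\epsilon)m\rfloor$, (2.4) now gives

$$a_m-a_M=\sum_{j=m}^{M-1}\frac{v_j}{1-a_j}=(M-m)\{v_m+O(\epsilon m^{-2})+O(m^{-3})\}.$$

On the other hand, $q_M-q_m\to0$, so $m(a_m-a_M)=(1-q_m)\epsilon/(1+\epsilon)+o(1)$. Hence $m^2v_m=1-q_m+O(\epsilon)+o(1)$, and $\epsilon$ is arbitrary.

For (c), the identity $r_{m+1}(1+r_m)=r_m(1-a_{m+1})$ gives

$$e_m-e_{m+1}=\frac{v_m}{1-a_m}+w_m+r_mr_{m+1}.$$

By (b),

$$m^2(e_m-e_{m+1})=(1-q_m)+q_m(1-q_m)+q_m^2+o(1)\to1 .$$

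Thus $f_{m+1}-f_m=e_{m+1}-m(e_m-e_{m+1})=o(1/m)$. It follows that $\int_m^{m+1}f(u)\,du/u=f_m/m+O(m^{-2})$, and summation gives (5.4). □

Define

$$\tilde A_n(t)=\int_0^te_Y\,dN .$$

**Lemma 4.** *For every $g$, with probability 1, $A(t)-\tilde A_n(t)\to0$ in posterior probability for each $t$.*

**Proof.** The function $nr_Y$ is nondecreasing and bounded by $n/Y(1)$. Integration by parts and Lemma 1 show that $\int_0^tr_Y\,d(\Lambda-N)\to0$ in $\Pi_n$-probability. So the conditional mean (2.2) is $\tilde A_n(t)+o(1)$ in $\Pi_n$-probability.

The function $Y$ takes different values at different death times. By (2.4) and (2.5), the conditional variance (2.3) is therefore at most

$$\sum_{m=Y(1)}^n(a_m-a_{m+1})+\binom{Y(1)}2^{-1}\Lambda(1).$$

The sum telescopes, and it tends to 0 because the monotone sequence $a_m$ converges. The second term tends to 0 in $\Pi_n$-probability by Lemma 1. □

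**Proof of Theorem 4.1.** If $q$ is slowly varying, then $ne_Y\to1/H$ uniformly by Lemma 3. Hence $\tilde A_n\to A^*$, and Lemma 4 gives statement 2. Clearly statement 2 implies statement 3.

Assume statement 3. By Lemma 4, $\tilde A_n(t)\to A^*(t)$ in probability for each $t$. The support of $dA^*$ is uncountable, so it contains a point of $(0,1)$ at which $H$ is continuous. Given $\epsilon\in(0,1)$, we can therefore choose $s<t$ with

$$\Delta:=A^*(t)-A^*(s)>0,\qquad H(s)<(1+\epsilon)h,\quad\text{where }h=H(t).$$

With probability tending to 1, $(1-\epsilon)hn\le Y\le(1+\epsilon)hn$ on $[s,t]$. Moreover,

$$\frac{N(t)-N(s)}n\to Q(t)-Q(s)\in[h\Delta,(1+\epsilon)h\Delta].$$

Since $e_m$ is nonincreasing and $\int_s^te_Y\,dN\to\Delta$, we obtain

$$\limsup_n\, hn\,e_{\lceil(1+\epsilon)hn\rceil}\le1,\qquad \liminf_n\, hn\,e_{\lfloor(1-\epsilon)hn\rfloor}\ge\frac1{1+\epsilon}.$$

Using monotonicity again, all limit points of $me_m$ lie in $[(1-\epsilon)/(1+\epsilon),\,1+\epsilon]$. Thus $f_m\to0$, and Lemma 3 gives statement 1. □

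**Proof of Theorem 4.2.** We first show that, with probability 1, the posterior law of $\sqrt n(A-\tilde A_n)$ converges to that of $\mathbb B\circ U$. Fix a data sequence outside the null sets above. It suffices to argue along subsequences on which $q_n\to\sigma\in[0,1]$. By Lemma 3(b) and (c), uniformly on $[0,1]$,

$$nr_Y\to\frac\sigma H,\qquad n^2v_Y\to\frac{1-\sigma}{H^2},\qquad n^2w_Y\to\frac{\sigma(1-\sigma)}{H^2}. \tag{5.6}$$

Write $\sqrt n(A-\tilde A_n)=M_n+R_n$, where

$$M_n=\sqrt n\{A-\mathrm E(A\mid W,D_n)\},\qquad R_n=\sqrt n\int_0^\cdot r_Y\,d(\Lambda-N).$$

Lemma 2, applied to the monotone functions $\psi_n=nr_Y$, gives $R_n\Rightarrow\mathbb B(\sigma^2U)$.

Given $W$, the process $M_n$ is a centered process with independent increments. Consider any sequence of values of $W$ along which $\Lambda/n\to Q$ uniformly. By (2.3) and (5.6), the variance function of $M_n$ converges to

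$$\{(1-\sigma)+\sigma(1-\sigma)\}U=(1-\sigma^2)U .$$

By Lemma 3(a) and (2.5) with $p=4$, the expected sum of the fourth powers of the jumps of $M_n$ is at most

$$Cn^2\{N(1)+\Lambda(1)\}\,Y(1)^{-4}=O(1/n).$$

This implies the Lindeberg condition. Square integrable martingales that satisfy the Lindeberg condition, and whose predictable variations converge to a continuous nonrandom function, converge weakly to the corresponding Gaussian martingale [Jacod and Shiryaev (1987), Theorem VIII.3.22]. Hence $M_n\Rightarrow\mathbb B((1-\sigma^2)U)$ along such a sequence.

By Lemma 1, the conditional law of $M_n$ given $W$ thus converges in $\Pi_n$-probability to a fixed limit. Since $R_n$ is a function of $W$, the pair $(M_n,R_n)$ converges jointly, with independent limits. Their sum has the law of $\mathbb B\circ U$, whatever the value of $\sigma$.

It remains to change the centering. We have

$$\tilde A_n-\hat A_n-b_n=\int_0^\cdot\{f(Y)-f(nH)\}\,d\hat A_n+\int_0^\cdot f(nH)\,d(\hat A_n-A^*).$$

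By Lemma 3(c), the first integrand is bounded by $o(1/n)\sup|Y-nH|=o_P(n^{-1/2})$. Lemma 3 also gives $\|f(nH)\|_v\to0$, so integration by parts shows that the second term is uniformly $o_P(n^{-1/2})$. □

**Proof of Corollary 1.** The Bernstein–von Mises theorem implies consistency in probability, and hence slow variation by Theorem 4.1. Given slow variation, Theorem 4.2 shows that it holds exactly when the nonrandom shift $\sqrt n\,b_n$ tends to 0 uniformly.

Under the condition of part 1, $q$ is slowly varying, and $f_m=o(m^{-1/2})$ by Lemma 3(c). This proves part 1.

In part 2, either of the two statements implies slow variation, and $H=e^{-A^*}$. By (5.4),

$$b_n(t)=\int_{nH(t)}^nf(u)\,\frac{du}u=\log q_{\lceil nH(t)\rceil}-\log q_n+O(1/n).$$

As $H$ is continuous, the condition on $b_n$ becomes

$$\max_{H(1)n\le m\le n}|\log q_m-\log q_n|=o(n^{-1/2}).$$

Since $H(1)<1$, summing over geometric blocks shows that this is equivalent to $\log q_n=\log\sigma+o(n^{-1/2})$ for some $\sigma>0$. □

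**Proof of Theorem 4.3.** The mixture is consistent in probability, so $q$ is slowly varying and Theorem 4.2 applies. A posteriori, $A(1)-A^*(1)-b_n(1)$ is then of order $n^{-1/2}$ in probability. Comparison with the assumed rate gives $|b_n(1)|\le\epsilon_n+Cn^{-1/2}$ for all large $n$. Therefore

$$\sum_n b_n(1)/n\quad\text{converges}. \tag{5.7}$$

By Lemma 3(c), the function $y\mapsto f(yh)/y$ has derivative $O(y^{-2})$, uniformly in $h\in[H(1),1]$. Using (5.4) and slow variation, as $M\to\infty$,

$$\sum_{n=M}^{M'-1}\frac{f(nh)}n=\int_{Mh}^{M'h}f(u)\,\frac{du}u+O(1/M)=\log\frac{q_M}{q_{M'}}+o(1),$$

uniformly in $h$ and in $M'>M$. Setting $h=H(s)$ and integrating against $dA^*(s)$, we obtain

$$\sum_{n=M}^{M'-1}\frac{b_n(1)}n=A^*(1)\log\frac{q_M}{q_{M'}}+o(1).$$

By (5.7) and $A^*(1)>0$, the sequence $\log q_m$ is Cauchy. Thus $q_m\to\sigma\in(0,1]$. Lemma 3(b) gives $ma_m\to1-\sigma$ and $v_m=O(m^{-2})$.

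Now fix $W$ and any $(A^*,G)$ satisfying (A1) and (A2). Under the component $P_W$, the second terms in (2.2) and (2.3) are at most $k_{Y(1)}\int_0^1e^Wds$, which tends to 0. The first term in (2.2) converges to $(1-\sigma)A^*(t)$, and the first term in (2.3) is $O(1/n)$. Hence the posterior concentrates at $(1-\sigma)A^*$. □

## APPENDIX

**Theorem A.1.** *Under (P1), the posterior (2.6) is proper whenever $Y(1)\ge1$. The hyperprior (2.7) satisfies (P1) and (P2).*

**Proof.** Let $R$ be the $\theta$-Hölder seminorm of $W$, and let $M=\max W$. Then $W\ge M-1$ on an interval of length at least $\frac12(1+R)^{-1/\theta}$. Since $\phi_Y\ge\phi_1=1$,

$$\mathcal L(W)\le\exp\Big\{N(1)M-\tfrac12e^{M-1}(1+R)^{-1/\theta}\Big\}\le C_n(1+R)^{N(1)/\theta},$$

where the last step maximizes over $M$. The right side is integrable by (P1), and $\mathcal L>0$.

In (2.7), the sum of the terms of level $l$ has $\theta$-Hölder norm at most $C2^{(\theta-\kappa)l}\max_j|\xi_{lj}|$. Every $L^p$ norm of this maximum is $O(l+1)$. For $\theta<\kappa$, Minkowski's inequality gives convergence of the series and (P1).

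Finally, every $u\in\mathcal P_L$ has the expansion

$$u(t)=u(0)+\{u(1)-u(0)\}t+\sum_{l<L}\sum_ju_{lj}\,\chi(2^lt-j).$$

Here $u_{lj}$ is the value of $u$ at the midpoint of $[j2^{-l},(j+1)2^{-l}]$ minus the average of its values at the endpoints. Thus $\sum_j|u_{lj}|\le\|u\|_v/2$ for each $l$. Adding $u$ to $W$ shifts finitely many of the $\xi$'s, by amounts whose absolute values sum to at most $C\varepsilon^{-1}2^{\kappa L}\|u\|_v$. The logarithm of the Laplace density is 1-Lipschitz, so (P2) holds conditionally on $W_0$. It then holds after integrating over $W_0$. □
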